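# Near-Linear-Time Inference for Spectral Mixture Kernels at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral mixture (SM) kernel models the spectral density of a Gaussian process by $Q$ Gaussians. Its marginal likelihood is multimodal, local training has no global guarantee, and exhaustive search is exponential in $Q$. We prove that every SM kernel can nevertheless be learned efficiently from an equally spaced time series. Given one sample path of length $N$, an $\tilde O(N)$-time algorithm returns an SM kernel with $\tilde O(Q)$ components and total Kullback–Leibler error $\tilde O(Q)$, both in expectation. This error is minimax optimal up to logarithms. The algorithm does not know $Q$. It needs no separation of the frequencies and no lower bound on the bandwidths or weights, and the signal-to-noise ratio enters only through its logarithm. Its output is within $\tilde O(Q)$ of the global maximum of the exact log marginal likelihood, and it forecasts the next $N$ values with total excess log-loss $\tilde O(Q)$. These results follow from an oracle inequality that also covers ARMA processes with no stability margin. Finally, we prove an $N^{3/2}$ barrier for training with randomly sampled spectral points.

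## 1. Introduction

The kernel of a Gaussian process ($\mathcal{GP}$) determines how the model extrapolates. A stationary kernel is the Fourier transform of a spectral measure, so learning the kernel means learning that measure. Wilson & Adams (2013) model it by a mixture of $Q$ Gaussians. The resulting SM kernel describes trends, sharp periodicities and short-range variation with few parameters.

Fitting those parameters is difficult. The exact likelihood is expensive, extra components overfit, and there are many local maxima (Simpson et al., 2021). Jung et al. (2022) propose a sampling-based variational sparse spectrum method (SVSS), which redraws $M$ spectral points at every step. They bound the error of its objective at fixed hyperparameters. The question behind their method remains: can an SM kernel be learned scalably, without overfitting, and without a fortunate initialization?

Counting parameters suggests a total error of about $Q$ nats. Bayesian averaging over a fine parameter net attains this up to logarithms (Yang & Barron, 1999), but the net is exponentially large in $Q$. Periodogram methods are fast, but their standard guarantees require a bounded, regular spectral density. The peaks of an SM kernel may be narrower than the Fourier resolution, may overlap, and may differ in height by powers of $N$.

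We answer the question affirmatively for equally spaced inputs in one dimension. We start from a thresholded log-periodogram and add two tools:

- An inequality that converts frequency-by-frequency errors into a distance between exact finite-sample Gaussian laws, with only logarithmic dependence on conditioning.
- A construction that rewrites a piecewise polynomial log-spectrum as a short mixture of Gaussians with positive weights.

The resulting guarantees are the following:

- **Scalability**: the algorithm runs in near-linear time for every $Q$.
- **No overfitting**: it selects its own number of components and attains the parametric rate up to logarithms. An oracle inequality covers misspecification.
- **Global accuracy**: it nearly maximizes the exact marginal likelihood, with no initialization.
- **A limit of spectral sampling**: bounded stationary points of SVSS are inconsistent when $M=O(N)$, and need about $N^{3/2}$ spectral points to reach the parametric rate.

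## 2. Preliminaries

**Stationary Kernel on a Grid:** Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|s|_{\mathbb T}$ be the distance from $s$ to $\mathbb Z$. An even finite measure $\nu$ on $\mathbb T$ gives $L$ consecutive observations the covariance

$$T_\nu=\int R(s)\,\nu(ds),\qquad R(s)=\big[\cos 2\pi s(t-t')\big]_{0\le t,t'<L}.$$

Observation noise is included in $\nu$. We write $p_\nu^L$ for the density of $\mathcal N(0,T_\nu)$.

For $\kappa\ge2$, let $\mathcal M_\kappa$ consist of the even measures that dominate Lebesgue measure and have mass at most $\kappa$. In suitable units, the noise variance is at least $1$ and the total variance is at most $\kappa$. We observe $Y=(y_0,\dots,y_{N-1})$ from an unknown $\nu_*\in\mathcal M_\kappa$, with covariance $T_*$ and density $p_*^N$.

**Spectral Mixture (SM) Kernel:** With noise included, this kernel is

$$k_{SM}(\tau)=\sum_{q=1}^Q w_q\,e^{-2\pi^2\sigma_q^2\tau^2}\cos(2\pi\mu_q\tau)+\sigma_\epsilon^2\mathbf 1_{\tau=0}.$$

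We allow $\sigma_q=0$. A *Gaussian sum* is a finite positive combination of Gaussian densities on $\mathbb R$. Products of Gaussian sums are Gaussian sums. Adding the mirror image of a Gaussian sum and wrapping it around $\mathbb T$ gives the spectral density of an SM kernel, with one component per term.

**Sampling-Based Variational Sparse Spectrum (SVSS):** Jung et al. (2022) draw $m_q\ge1$ independent points $s_{q,i}\sim\mathcal N(\mu_q,\sigma_q^2)$ for each component, with $M=\sum_q m_q$. Their stochastic objective has expectation

$$\mathcal L=\mathrm E_s\log\mathcal N(Y;0,\hat\Sigma)-\mathrm{pen}(\mu,\sigma),\qquad \hat\Sigma=\sigma_\epsilon^2I+\sum_{q,i}\frac{w_q}{m_q}R(s_{q,i}). \tag{1}$$

Their KL penalty does not involve the weights or the noise. The exact SM covariance is $\Sigma=\mathrm E_s\hat\Sigma$.

**Notation:** Put $A=N\kappa$ and $\ell=\lceil C_0\log A\rceil$, where $C_0$ is a sufficiently large absolute constant. We write $X\lesssim X'$ when $X\le\ell^CX'$ for an absolute constant $C$.

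Let $n$ be the power of two in $[N,2N)$. Divide $[0,1/2]$ into $n$ equal *cells* with midpoints $s_j$. Let $J_j\subset\mathbb T$ be the $j$-th cell together with its mirror image, so that the $J_j$ partition $\mathbb T$.

Let $\psi(b)=b-1-\log b$. If $b_i$ are the eigenvalues of $T'^{-1}T$, we have

$$2\,\mathrm{KL}\big(\mathcal N(0,T)\,\|\,\mathcal N(0,T')\big)=\sum_i\psi(b_i),\qquad d(T,T')^2:=\sum_i\log^2b_i .$$

The metric $d$ is the geodesic distance for the length element $\|T^{-1/2}\,dT\,T^{-1/2}\|_F$ (Bhatia, 2007, Chapter 6). We use the elementary bound

$$\log^2b\le(2+\ell)\,\psi(b)\qquad(b\ge e^{-\ell}). \tag{2}$$

## 3. Methodology

We first state the guarantee for the estimator. We then give the two tools behind it and analyze SVSS.

### 3.1. Inference for the Spectral Measure

**Complexity of a Spectrum:** For $\nu\in\mathcal M_\kappa$, let $k(\nu)$ be the least number of intervals partitioning $[0,1/2]$ such that each interval satisfies one of two conditions:

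- it has length at most $1/N$;
- in its interior, $\nu$ has a density whose logarithm is uniformly within $1/N$ of a polynomial of degree at most $\ell$.

**Proposition 3.1.** *Let $\nu\in\mathcal M_\kappa$ and $Q\ge1$. Then $k(\nu)\le CQ\ell^2$ in each of the following cases.*

*(a) $\nu$ is the spectral measure of an SM kernel with $Q$ components.*

*(b) Apart from at most $Q$ atoms, $\nu$ has density $|P_1(e^{2\pi is})/P_2(e^{2\pi is})|^2$, where $P_1,P_2$ are polynomials of degree at most $Q$.*

*The proof is in Appendix B.1.*

Case (b) includes ARMA processes with poles and zeros arbitrarily close to the unit circle, subject only to $\nu\in\mathcal M_\kappa$.

**Estimator:** Algorithm 1 in Appendix A computes a periodogram with very small leakage. It thresholds the log-periodogram in a piecewise polynomial basis and converts the result into a Gaussian sum. It then adds a few *guard* components where the fit may underestimate a peak. We write $\hat f$, $\hat T$ and $\hat p^L$ for the spectral density, covariance and law of the output.

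**Theorem 3.2.** *Algorithm 1 takes $(Y,\kappa)$, uses $\lesssim N$ arithmetic operations, and returns an SM kernel. For any $\nu_*\in\mathcal M_\kappa$ and $N\le L\le2N$, put*

$$\Delta=\inf_{\nu\in\mathcal M_\kappa}\Big\{k(\nu)+\mathrm{KL}\big(p_*^L\,\|\,p_\nu^L\big)\Big\}.$$

*The expected number of output components is $\lesssim\Delta$. For every random vector $Y'\sim p_*^L$, whatever its dependence on $Y$,*

$$\mathrm E\,\big|\log p_*^L(Y')-\log\hat p^L(Y')\big|\lesssim\Delta . \tag{3}$$

*The proof is in Appendix B.2.*

By Proposition 3.1, the estimator competes with the best SM approximation of every order at once. The freedom to choose $Y'$ gives three guarantees.

**Corollary 3.3.** *Let $\nu_*$ satisfy (a) or (b) of Proposition 3.1. Let $Y_+$ be the next $N$ observations, and let $\Theta_Q$ be the SM kernels in $\mathcal M_\kappa$ with at most $Q$ components. Then*

$$\mathrm E\,\mathrm{KL}\big(p_*^{2N}\,\|\,\hat p^{2N}\big)\lesssim Q,\qquad \mathrm E\log\frac{p_*(Y_+\mid Y)}{\hat p(Y_+\mid Y)}\lesssim Q,$$

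$$\mathrm E\Big[\sup_{\nu\in\Theta_Q}\log p_\nu^N(Y)-\log\hat p^N(Y)\Big]\lesssim Q .$$

These are total errors, so the error per observation is $\tilde O(Q/N)$. The rate cannot be improved beyond logarithms.

**Proposition 3.4.** *For $1\le Q<N/2$, every estimator $\tilde p$ has $\sup_{\nu_*\in\Theta_Q}\mathrm E\,\mathrm{KL}(p_*^N\|\tilde p)\ge cQ$, where $c>0$ is absolute. Both results are proved in Appendix B.3.*

### 3.2. Two Tools for the Analysis

**From Frequencies to the Exact Law:** Sharp peaks prevent us from treating a Toeplitz covariance as diagonal in the Fourier basis. We use a weaker fact that always holds: one cell carries only $O(\ell)$ effective dimensions.

**Proposition 3.5.** *Let $L\le2N$. Let the even measures $\nu,\nu'$ have mass at most $e^\ell$ and dominate $e^{-\ell}$ times Lebesgue measure. Let $\eta_j\in[0,1]$, and suppose that $e^{-\eta_j}\nu\le\nu'\le e^{\eta_j}\nu$ on $J_j$ whenever $\eta_j<1$. Then*

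$$d(T_\nu,T_{\nu'})^2\le C+C\ell^3\sum_j\eta_j^2 .$$

*The proof is in Appendix B.4.*

On cells with $\eta_j=1$, the two measures may have unrelated atoms. An unresolved cluster of peaks therefore costs only a polylogarithmic amount.

**Positive Gaussian Sums:** An SM kernel requires positive weights. The next result approximates a slowly varying function and a step under this constraint.

**Proposition 3.6.** *(a) Let $F$ be holomorphic on $|z|\le\ell$ and real on the real axis, with $F(0)=1$ and $|F|\le2$. There is a Gaussian sum $G_F$ with $\ell+1$ terms such that $|G_F-F|\le e^{-\ell}$ on $[-1,1]$ and $G_F\le e^{3\ell}$ on $\mathbb R$.*

*(b) There is a Gaussian sum $S\le2$ with at most $\ell^3$ terms such that $|S-1|\le e^{-\ell}$ on $[1/(2n),1]$ and $S(x)\le e^{-9\ell-x^2}$ for $x\le0$.*

*Appendix B.5 gives explicit constructions.*

### 3.3. Error Analysis of SVSS

Random spectral points bias the inverse covariance upward. We show that training must compensate by distorting the kernel.

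**Theorem 3.7.** *Let $\nu_*$ have a fixed, continuous, nonconstant density $f_*\ge1$. For every $\Lambda\ge1$ and $\delta>0$ there is $c>0$ such that, for all large $N$, the following holds with probability at least $1-\delta$. For every $Q\le cN$ and every allocation with $M\le cN^{3/2}$, each stationary point of (1) with $\|\Sigma\|_2\le\Lambda$ satisfies*

$$\mathrm{KL}\big(p_*^N\,\|\,\mathcal N(0,\Sigma)\big)\ge cN\min\{1,N/M\}^2 .$$

*The proof is in Appendix B.6.*

The theorem applies to an RBF kernel with noise, and to data-dependent allocations such as the weighted sampling of Jung et al. It concerns the exact kernel at the learned parameters, so discarding the random features after training does not remove the error.

## 4. Related Work

**Spectral Mixture (SM) Kernel.** Existing approaches to multimodality include fixed frequency grids (Yin et al., 2020), fitting a smoothed spectrum (Wilkinson et al., 2019) and nested sampling (Simpson et al., 2021). Meyer & Musco (2020) bound the statistical cost of tuning SM kernels for interpolation. Guarantees on the likelihood landscape of linear or Toeplitz covariance models (Zwiernik et al., 2017; Busbib & Wiesel, 2025) require many independent paths or the population covariance. We know of no earlier algorithm, polynomial in $N$ and $Q$, that attains the rate of Corollary 3.3.

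**Spectral Estimation.** Smoothing or thresholding the log-periodogram is classical (Wahba, 1980; Moulin, 1994). Our thresholding argument follows Donoho & Johnstone (1994), and the basis is that of Alpert et al. (1993). Dahlhaus (1988, 1990) showed that tapering handles peaks that sharpen with $N$, which is the closest precedent for our setting. Our guarantee is non-asymptotic, is uniform in the number and widths of the peaks, and concerns the exact Gaussian law.

Learning mixtures through piecewise polynomials follows work on i.i.d. density estimation (Chan et al., 2014; Acharya et al., 2017). Proposition 3.5 builds on the low dimension of narrow-band signals (Slepian, 1978) and on the leverage function of Avron et al. (2017). The logarithmic-scale quadrature in Proposition 3.6(b) is an idea from exponential-sum approximation (Beylkin & Monzón, 2010).

**Sinusoids and State-Space Models.** Ostrovskii (2024) denoises sums of sinusoids in white noise near-optimally without separation. That model has no continuous signal spectrum. Polylogarithmic regret against a Kalman filter is known under a stability margin for the filter (Tsiamis & Pappas, 2023) or under restrictions on its eigenvalues (Rashidinejad et al., 2020). Corollary 3.3 needs neither, although it treats only stationary scalar outputs.

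**Stationary Kernel Approximation.** Potapczynski et al. (2021) prove that random features bias both terms of the log marginal likelihood, with bias $O(1/M)$ for a fixed dataset. Theorem 3.7 gives a lower bound on the error of the learned kernel, including its dependence on $N$.

## 5. Conclusion

For equally spaced time series, a multimodal likelihood does not prevent efficient learning of SM kernels. Near-linear time suffices to estimate, extrapolate and nearly maximize the likelihood at the parametric rate, up to logarithms. Training with independent spectral points needs polynomially more points than observations to obtain a bounded kernel of that accuracy.

---

# Supplementary Material

## A. Algorithm

If $N<\ell^2$, return white noise of variance $\kappa$. The left side of (3) is then at most $CN\ell\lesssim1$. From now on assume $N\ge\ell^2$.

**Window.** Let $(a_t)$ be the probability mass function of a sum of $\ell$ independent uniform variables on $\{0,\dots,\lfloor N/\ell\rfloor-1\}$. Put

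$$Z(s)=\|a\|_2^{-1}\sum_ta_ty_te^{-2\pi ist},\qquad r=8\ell/n,\qquad W_j=[s_j-2r,\,s_j+2r].$$

Call $j$ *interior* if $r\le s_j\le\frac12-r$.

**Basis.** For a dyadic interval $D$ of indices, let $V_D\subset\mathbb R^n$ consist of the vectors supported on $D$ that are polynomials of degree at most $\ell$ there. Let $D_0,D_1$ be the halves of $D$. Orthonormal bases of $V_{\{1,\dots,n\}}$ and of all the spaces $(V_{D_0}\oplus V_{D_1})\ominus V_D$ together form an orthonormal basis $(\chi_i)$ of $\mathbb R^n$.

Each of these spaces has dimension at most $\ell+1$. Hence every index lies in the support of at most $\ell^2/4$ basis vectors. A vector that is a polynomial of degree at most $\ell$ on each of $k$ consecutive blocks has at most $k\ell^2$ nonzero coefficients.

**Algorithm 1.** Input: $Y$ and $\kappa$.

1. Compute $I_j=|Z(s_j)|^2$. Set $x_j=\log I_j+\gamma_0$ for interior $j$, where $\gamma_0$ is Euler's constant. Set $x_j=0$ otherwise.
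2. Round each $\langle x,\chi_i\rangle$ toward zero to a multiple of $\ell^2$, and let $\hat g$ be the vector with these coefficients. Cut $[0,1/2]$ at the endpoints and midpoints of the dyadic intervals that have a nonzero coefficient. On each resulting *block*, $\hat g_j=P(s_j)$ for a polynomial $P$ of degree at most $\ell$.
3. Consider the blocks with at least $\ell^8$ cells on which $\max_j|\hat g_j|\le\ell^4$. Split each into $\ell^8$ equal *parts* $[c-h,c+h]$. *Keep* a part if $-2\le P(c)\le2+\log A$. For each kept part, put $F(z)=e^{P(c+hz)-P(c)}$ and form
$$e^{P(c)}\,G_F\Big(\frac{s-c}h\Big)\,S(s-c+h)\,S(c+h-s). \tag{4}$$
4. Call $j$ *regular* if $[s_j-3r,s_j+3r]$ lies in a kept part. *Mark* $j$ if it is not regular or if $I_j>3\ell e^{\hat g_j}$. For each marked $j$, form the guard $A\exp\big(1-(s-s_j)^2/(4r^2)\big)$.
5. Return the SM kernel defined by the sums (4) and the guards, with noise variance $1/N$.

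Step 1 is one FFT. Gram–Schmidt orthogonalization on each dyadic interval performs Step 2 in $\lesssim N$ operations. There are at most $n$ parts and $n$ guards, and each takes $\lesssim1$ operations. We count real arithmetic and elementary functions at unit cost. The quadrature constants in Proposition 3.6 depend only on $\ell$.

## B. Proofs

Besides the inequalities of Bernstein and Pinsker, we use Markov's polynomial inequality: on an interval $U$, a polynomial of degree at most $\ell$ satisfies $\max|P'|\le2\ell^2\max|P|/|U|$. Since $C_0$ is large, $e^{c\ell}$ exceeds each of the fixed powers of $A$ that arise.

### B.1. Proof for Proposition 3.1

(a) Let $D=\{0,\pm\mu_1,\dots,\pm\mu_Q\}+\mathbb Z$, and let $s$ be at distance $\rho\ge1/(2N)$ from $D$. Near $s$, the measure has a density $f\ge1$. It is a constant plus a weighted sum of terms $\mathcal N(x;0,\sigma^2)$ with offsets $|x|\ge\rho$.

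Put $u=x^2/(2\sigma^2)$. Moving $s$ by a complex $z$ with $|z|\le\rho/(30\ell)$ multiplies a term by $e^\zeta$, where $|\zeta|\le u/(10\ell)$. A term with $u\le\ell$ changes by at most $1/8$ of its value. A term with $u>\ell$ changes by at most $3e^{-0.4\ell}\mathcal N(x;0,2\sigma^2)$.

At distance $\rho$ from their centres, the integer translates of any Gaussian density sum to at most $1+1/\rho\le3N$. So the terms with $u>\ell$ change by at most $9Ae^{-0.4\ell}\le1/8$ in total. Hence $|f(s+z)/f(s)-1|\le1/4$ on this disc. By Cauchy's estimate, the degree-$\ell$ Taylor polynomial of $\log f$ has error at most $2^{-\ell}$ on the disc of half the radius.

(b) We may assume $Q\le N$, since $k(\nu)\le N$ always. Let $D$ consist of $0$, the atoms, and the arguments of the nonzero roots divided by $2\pi$, together with their integer translates. Define $\rho$ as before.

For a nonzero root $\lambda$, we have $\log|e^{2\pi is}-\lambda|=\operatorname{Re}H(s)$, where $H'(z)=2\pi i/(1-\lambda e^{-2\pi iz})$. On $|z-s|\le\rho/2$ the denominator has modulus at least $\rho$, so $|H(z)-H(s)|\le\pi$. Summing over the roots, the Taylor polynomial of the log-density has error at most $CQ2^{-\ell}\le1/N$ on the disc of half the radius.

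In both cases, place an interval of length $1/N$ around each point of $D$. Cover the rest of $[0,1/2]$ by intervals of length comparable to $\rho/\ell$. This uses $O(Q\ell\log N)$ intervals. ∎

### B.2. Proof for Theorem 3.2

Fix $\nu\in\mathcal M_\kappa$. It suffices to prove the theorem with $\Delta=k(\nu)+\mathrm{KL}(p_*^L\|p_\nu^L)\ge1$. Lemmas B.1 and B.2 analyze the periodogram. Lemma B.3 bounds $d(T_*,\hat T)$, and Lemma B.4 controls the underestimated directions.

Define

$$\hat a(s)=\sum_ta_te^{-2\pi ist},\qquad \phi=|\hat a|^2/\|a\|_2^2,\qquad f_j(\nu)=\int\phi(s_j-u)\,\nu(du).$$

Write $f_j=f_j(\nu_*)=\mathrm EI_j$. Put $g_j=\log f_j$ for interior $j$, and $g_j=0$ otherwise.

**Lemma B.1.** *We have $|\hat a(s)|\le4^{-\ell}$ for $|s|_{\mathbb T}\ge r$. For every $\nu\in\mathcal M_\kappa$:*

*(a) $1\le f_j(\nu)\le A$ and $\nu(J_j)\le8\ell f_j(\nu)/N$;*

*(b) $|\mathrm E_\nu Z(s)\overline{Z(s')}|\le e^{-\ell}$ when $|s-s'|_{\mathbb T}\ge2r$;*

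*(c) $\sum_j\log^2\big(f_j/f_j(\nu)\big)\lesssim\mathrm{KL}(p_*^N\|p_\nu^N)$.*

*Proof.* Put $m=\lfloor N/\ell\rfloor\ge N/(2\ell)$. Then $|\hat a(s)|\le(2m|s|_{\mathbb T})^{-\ell}$ and $mr\ge2$, which gives the first claim.

We have $1/N\le\|a\|_2^2\le1/m$, so $\phi$ is a probability density bounded by $N$. For $|s|\le1/(4N)$, centring the sum at $N/2$ gives $|\hat a(s)|\ge\cos(\pi/4)$, and hence $\phi(s)\ge N/(4\ell)$. This proves (a).

The covariance in (b) is $\|a\|_2^{-2}\int\hat a(s-u)\overline{\hat a(s'-u)}\,\nu(du)$. For every $u$, one factor has modulus at most $4^{-\ell}$. So the covariance is at most $A4^{-\ell}\le e^{-\ell}$.

For (c), take $L=N$ and write $Z(s_j)=v_j^*Y$. The vectors $u_j=T_\nu^{1/2}v_j/\sqrt{f_j(\nu)}$ have unit length. By (b), their Gram matrix has absolute row sums at most $65\ell$, so $\sum_ju_ju_j^*\preceq65\ell I$. With $B=T_\nu^{-1/2}T_*T_\nu^{-1/2}$, Jensen's inequality gives

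$$\sum_j\psi\big(f_j/f_j(\nu)\big)=\sum_j\psi(u_j^*Bu_j)\le\sum_ju_j^*\psi(B)u_j\le65\ell\operatorname{tr}\psi(B).$$

Now apply (2). ∎

**Lemma B.2.** *There are deterministic numbers $e_j\ge0$ and $\eta_j\in[0,1]$ with $\sum_j(e_j^2+\eta_j^2)\lesssim\Delta$, and an event $\Omega$ of probability at least $1-e^{-\ell/2}$, such that:*

*(a) if $\eta_j<1$, then $\nu$ has a density on $J_j$ whose logarithm is within $\eta_j$ of $g_j$;*

*(b) on $\Omega$, we have $I_j\le\ell f_j$ for interior $j$, and $|\hat g_j-g_j|\le e_j$ and $|\hat g_j|\le\ell^4$ for all $j$;*

*(c) on $\Omega$, the rounded coefficients vanish outside a deterministic set of size $\lesssim\Delta$, and each has at most four possible values.*

*Proof. Approximation.* Take a partition attaining $k(\nu)$. Call an interval $U$ long if $|U|>1/N$, and let $P_U\ge-1$ be its polynomial. Suppose $H=\max_U|P_U|>1$. By Markov's inequality, $P_U\ge H/2$ on a subinterval of length $|U|/(4\ell^2)$. Hence $e^{H/2-1}\le4\ell^2A$, and so $H\le\ell$.

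Put $p_j=P_U(s_j)$ when $s_j$ lies in a long interval $U$, and $p_j=0$ otherwise. If $W_j$ lies in the interior of a long $U$, put

$$\zeta_j=\min\{1,\ 2/N+4\ell^3r/|U|\}.$$

Otherwise put $\zeta_j=1$. The second case occurs for $O(k(\nu)\ell)$ indices, and $U$ contains at most $2n|U|$ cells. Thus $\sum_j\zeta_j\lesssim k(\nu)$.

Suppose $\zeta_j<1$. By Markov's inequality, the log-density of $\nu$ on $W_j$ is within $\zeta_j-1/N$ of $p_j$. The leakage bound of Lemma B.1 then gives $|\log f_j(\nu)-p_j|\le\zeta_j$. For the other indices, $|g_j-p_j|\le2\ell$. Lemma B.1(c) and the monotonicity of KL under marginalization give $\|g-p\|_2^2\lesssim\Delta$. So (a) holds with $\eta_j=\min\{1,\zeta_j+|g_j-p_j|\}$.

*Noise.* Split the interior indices into residue classes modulo $32\ell$. Apply Lemma B.1(b) to the frequencies $\pm s_j$ within one class. The real and imaginary parts of $\sqrt{2/f_j}\,Z(s_j)$ have a covariance matrix within $2e^{-\ell}$ of the identity in every entry. By Pinsker's inequality, the ratios $I_j/f_j$ in one class are within $Cne^{-\ell}$ in total variation of independent standard exponential variables.

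The logarithm of a standard exponential variable has mean $-\gamma_0$ and exponential tails. Apply Bernstein's inequality to each basis vector restricted to each class, and take a union bound. Outside an event of probability $e^{-\ell/2}$, we have $I_j\le\ell f_j$ for all interior $j$, and

$$|\langle x-g,\chi_i\rangle|\le C\ell\sqrt{32\ell}\le\ell^2/2\qquad\text{for all }i.$$

Let $\Omega$ be the event that these bounds hold.

*Rounding.* Put $\theta_i=\langle g,\chi_i\rangle$ and $t_i=\min\{|\theta_i|,\ell^2\}$. Since $p$ has at most $k(\nu)\ell^2$ nonzero coefficients,

$$\sum_it_i^2\le k(\nu)\ell^6+\|g-p\|_2^2\lesssim\Delta .$$

On $\Omega$, the rounded coefficient is zero if $|\theta_i|<\ell^2/2$, and it is always within $3\ell^2/2$ of $\theta_i$. This proves (c) and bounds its error by $3t_i$.

Set $e_j=3\sum_it_i|\chi_i(j)|$. The overlap bound for the basis gives $e_j\le3\ell^4/4$. With Cauchy–Schwarz, it also gives $\sum_je_j^2\lesssim\Delta$. This proves (b). ∎

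Let $\mathcal B=\{j:e_j>1\}$. This set is deterministic, and $|\mathcal B|\lesssim\Delta$.

**Lemma B.3.** *We always have $1/N\le\hat f\le CnA$. On $W_j$, we have $\hat f\ge A$ if $j$ is marked, and $\hat f\ge e^{\hat g_j}/2$ otherwise.*

*On $\Omega$, the output has $\lesssim\Delta$ components, satisfies $d(T_*,\hat T)^2\lesssim\Delta$, and belongs to a deterministic family $\mathcal F$ with $\log|\mathcal F|\lesssim\Delta$.*

*Proof.* Let $U$ be a block considered in Step 3. Every point of $U$ is within $|U|/(2\ell^8)$ of a midpoint, so Markov's inequality gives $\max_U|P|\le2\ell^4$. Applying it to all derivatives and summing the Taylor series gives

$$|P(c+z)-P(c)|\le8\ell^6|z|/|U|\qquad\big(c\in U,\ |z|\le|U|/(2\ell^2)\big). \tag{5}$$

The right side is at most $4/\ell$ for $|z|\le\ell h$. So Proposition 3.6(a) applies to $F$.

The function (4) is at most $CA$ on its part. At points of the part at least $1/(2n)$ from both ends, it equals $e^{P(s)}(1+O(e^{-\ell}))$. At distance $u$ outside the part, it is at most $e^{-5\ell-u^2}$. All these tails, including mirror images and translates, sum to at most $1/N$.

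Let $f_0$ be the output density without the guards. For a regular $j$ in a block $U$, (5) gives

$$\sup_{W_j}|\log f_0-\hat g_j|\le\eta_j':=C/N+16\ell^6r/|U|\le1/2, \tag{6}$$

where we used $6r\le|U|/\ell^8$. A guard is at least $A$ on its $W_j$. This proves the first two assertions.

Now work on $\Omega$. There are $\lesssim\Delta$ blocks, hence $\lesssim\Delta$ parts, and $\sum_j\eta_j'\lesssim\Delta$. An index that is not regular lies in a short block, or within $3r$ of the end of a part, or in a part that was not kept. In the last case, (5) and $0\le g_j\le\log A$ give $j\in\mathcal B$. A regular marked index has $g_j-\hat g_j>\log3$, so it also lies in $\mathcal B$. Hence there are $\lesssim\Delta$ guards and $\lesssim\Delta$ components.

The output is determined by the rounded coefficients and a subset of $\mathcal B$. Let $\mathcal F$ be the set of outputs that occur on $\Omega$. Lemma B.2(c) gives $\log|\mathcal F|\lesssim\Delta$.

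Finally, exclude the $\lesssim\Delta$ cells with $\eta_j=1$ or with midpoint within $3r\sqrt\ell$ of a marked midpoint. On each remaining cell, the guards add at most $1/N$. By (6) and Lemma B.2, the log-densities of the output and of $\nu$ differ there by at most $\eta_j'+C/N+e_j+\eta_j$. Proposition 3.5 gives $d(T_\nu,\hat T)^2\lesssim\Delta$. By (2), $d(T_*,T_\nu)^2\lesssim\Delta$. The triangle inequality finishes the proof. ∎

The metric $d$ charges only logarithmically for underestimating a variance, whereas log-loss charges linearly. To handle this, put

$$T_j=\int_{J_j}R\,d\nu_*,\qquad \beta_j=\max\Big\{1,\ f_j\big/\inf_{W_j}\hat f\Big\}.$$

**Lemma B.4.** *We have $\beta_j\le NA$ and $\mathrm E\beta_j\le C\ell^2$. On $\Omega$, we have $\beta_j\le6$ for $j\notin\mathcal B$. There are deterministic matrices $\Gamma_j\succ0$ such that*

$$T_j\preceq64\ell\,\Gamma_j,\qquad \operatorname{tr}(\Gamma_j^{-1}T_j)\le128\ell,\qquad \sum_j\Gamma_j/\beta_j\preceq70\ell\,\hat T .$$

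*Proof.* The bound $\beta_j\le NA$ follows from $\hat f\ge1/N$. A marked index has $\beta_j=1$. An unmarked index is interior and satisfies

$$f_j\big/\inf_{W_j}\hat f\le2e^{g_j-\hat g_j}\le6\ell f_j/I_j .$$

The middle expression is at most $6$ on $\Omega$ when $j\notin\mathcal B$. A standard exponential variable $X$ has $\mathrm E\min\{1/X,u\}\le1+\log u$ for $u\ge1$. Together with the total variation bound in Lemma B.2, this gives $\mathrm E\beta_j\le C\ell^2$.

Let $h$ be the convolution of $a$ with the indicator of $\{-N,\dots,2N\}$. Then $h_t=1$ for $0\le t<L$ and $\|h\|_2^2\le4N$. Also $|\hat h(u)|\le4N4^{-\ell}$ for $|u|_{\mathbb T}\ge r$.

For $v\in\mathbb R^L$, put $V(s)=\sum_tv_te^{2\pi ist}$. Then $v^TR(s)v=|V(s)|^2$ and $V(s)=\int_{\mathbb T}V(s+u)\hat h(u)\,du$. Split this integral at $|u|_{\mathbb T}=r$ and apply Cauchy–Schwarz. For $s\in J_j$ we obtain

$$R(s)\preceq\frac{8N}{f_j}\Gamma_j,\qquad \Gamma_j:=f_j\Big(\int_{W_j}R(u)\,du+4N16^{-\ell}I\Big).$$

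Lemma B.1(a) and $\operatorname{rank}R(s)\le2$ give the first two matrix claims. For the third, $f_j/\beta_j\le\hat f$ on $W_j$, and each frequency lies in at most $64\ell+1$ of the $W_j$. The identity terms sum to at most $I/N\preceq\hat T$. ∎

*Proof of Theorem 3.2.* Appendix A bounds the running time. The output always has $\lesssim N$ components, so Lemma B.3 bounds their expected number.

The loss in (3) is always at most $CN(\ell+\|Y'\|_2^2)$. By Cauchy–Schwarz, the complement of $\Omega$ contributes at most $1$ to its expectation.

On an enlarged probability space, write $Y'=Y_0+\sum_{j\in\mathcal B}Y_j$. Here the summands are independent centred Gaussian vectors with covariances $T_0=\sum_{j\notin\mathcal B}T_j$ and $T_j$. By Lemma B.4, every member of $\mathcal F$ satisfies $T_0\preceq C\ell^2\hat T$.

Fix a member of $\mathcal F$ and put $d=d(T_*,\hat T)$. Let $b_i$ be the eigenvalues of $\hat T^{-1/2}T_*\hat T^{-1/2}$. Let $\Pi$ be its spectral projection for the eigenvalues above $e$, so $\operatorname{rank}\Pi\le d^2$. In the eigenbasis, $\hat T^{-1/2}Y'$ has coordinates $\sqrt{b_i}z_i$, where the $z_i$ are independent standard normal variables. Then

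$$2\Big|\log\frac{p_*^L(Y')}{\hat p^L(Y')}\Big|=\Big|\sum_i\big[(b_i-1)z_i^2-\log b_i\big]\Big|$$

is at most

$$Cd^2+\Big|\sum_{b_i\le e}(b_i-1)(z_i^2-1)\Big|+2\big\|\Pi\hat T^{-1/2}Y_0\big\|_2^2+2\Big\|\hat T^{-1/2}\sum_{j\in\mathcal B}Y_j\Big\|_2^2 . \tag{7}$$

By Bernstein's inequality, each of the two middle terms exceeds $C\ell^2(d^2+t)$ with probability at most $2e^{-t}$. Their expected maxima over $\mathcal F$ are therefore $\lesssim\Delta+\log|\mathcal F|\lesssim\Delta$. This bound covers the selected output, however it depends on $Y'$.

For the last term, the map $(y,\Gamma)\mapsto y^T\Gamma^{-1}y=\sup_v(2v^Ty-v^T\Gamma v)$ is subadditive. By Lemma B.4, the last term of (7) is at most

$$140\ell\sum_{j\in\mathcal B}\beta_jq_j,\qquad q_j=Y_j^T\Gamma_j^{-1}Y_j .$$

Each $q_j$ is a nonnegative Gaussian quadratic form with mean at most $128\ell$. Hence $\mathrm E(q_j-C\ell^2)_+\le e^{-\ell}$, and

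$$\mathrm E\beta_jq_j\le C\ell^2\,\mathrm E\beta_j+NAe^{-\ell}\lesssim1 .$$

Summing over $\mathcal B$ proves (3). ∎

### B.3. Proofs for Corollary 3.3 and Proposition 3.4

*Proof of Corollary 3.3.* Proposition 3.1 gives $\Delta\lesssim Q$. Taking $Y'$ independent of $Y$ in (3) proves the first bound. Applying (3) to $Y'=(Y,Y_+)$ and to $Y'=Y$, and subtracting, proves the second.

For the third, parameterize $\Theta_Q$ by $w_q,\sigma_\epsilon^2\in[0,\kappa]$ and $\mu_q,e^{-2\pi^2\sigma_q^2}\in[0,1]$. The covariance is $A^C$-Lipschitz in each parameter. For $Q\le N$, it follows that $\Theta_Q$ has a $1/A$-net in operator norm of size $e^{CQ\ell}$. For $Q>N$ the same holds by covering the $N$ autocovariances.

Moving to the net changes the log-likelihood by at most $(N+\|Y\|_2^2)/A$, which has mean at most $2$. Each likelihood ratio against $p_*^N$ has mean $1$. By Jensen's inequality,

$$\mathrm E\sup_{\nu\in\Theta_Q}\log\big(p_\nu^N(Y)/p_*^N(Y)\big)\le CQ\ell .$$

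Combine this with (3) for $Y'=Y$. ∎

*Proof of Proposition 3.4.* Take $\sigma_\epsilon^2=1$, $\sigma_q=0$ and $\mu_q=q/N$. Let the $w_q$ be independent and uniform on $\{0,2/N\}$. In the real Fourier basis, the $q$-th pair of coordinates has covariance $I_2$ or $2I_2$, and the pairs are independent.

Let $Y'$ be a conditionally independent copy of $Y$. The Bayes risk for KL loss is the conditional mutual information $I(w;Y'\mid Y)$. It is the sum of $Q$ identical positive terms, one for each pair. ∎

### B.4. Proof for Proposition 3.5

Replace $\nu,\nu'$ by $\nu+e^{-4\ell}\nu'$ and $\nu'+e^{-4\ell}\nu$. This moves each covariance by at most $L^{3/2}e^{-2\ell}\le1$ in the metric $d$. The new measures satisfy $\nu'=e^u\nu$, where $|u|\le4\ell$ everywhere and $|u|\le\eta_j$ on $J_j$ if $\eta_j<1$. In particular, $|u|\le4\ell\eta_j$ on every $J_j$.

Consider the path $\nu_t=e^{tu}\nu$ for $0\le t\le1$. Its covariance $T$ satisfies $T\succeq e^{-\ell}I$, and its mass is at most $4e^\ell$. The matrix measure

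$$H(ds)=T^{-1/2}R(s)T^{-1/2}\,\nu_t(ds)$$

is positive semidefinite and has total mass $I$. Since $\operatorname{tr}[H(ds)H(ds')]\ge0$, the squared speed of the path is

$$\iint u(s)u(s')\operatorname{tr}[H(ds)H(ds')]\le\int u(s)^2\operatorname{tr}H(ds)\le16\ell^2\sum_j\eta_j^2\operatorname{tr}H(J_j).$$

It remains to show that $\operatorname{tr}H(J_j)\le4\ell+1$. Let $V$ be the span of the real and imaginary parts of the vectors $(\tau^me^{2\pi is_j\tau})_{\tau<L}$, for $0\le m<2\ell$. For $s$ in the $j$-th cell, $|2\pi(s-s_j)\tau|\le\pi$. By Taylor's theorem, $(e^{2\pi is\tau})_{\tau<L}$ is within

$$\sqrt L\,\pi^{2\ell}/(2\ell)!\le\sqrt L\,e^{-2\ell}$$

of the complexification of $V$. The same holds on the mirror cell.

Let $\Pi$ project onto $T^{-1/2}V$. Since $H(J_j)\preceq I$, we have $\operatorname{tr}\Pi H(J_j)\le4\ell$. The remaining trace is at most $e^\ell\cdot Le^{-4\ell}\cdot4e^\ell\le1$. Integrating the speed proves the proposition. ∎

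### B.5. Proof for Proposition 3.6

(a) The Taylor coefficients of $F$ satisfy $|F_i|\le2\ell^{-i}$. Let $\mathrm{He}_i$ be the monic Hermite polynomials for a standard normal variable $X$, and put $H=\sum_{i\le\ell}F_i\mathrm{He}_i$. Then

$$\mathrm E\big[H(X)e^{zX}\big]=e^{z^2/2}\sum_{i\le\ell}F_iz^i .$$

Let $(u_m,\omega_m)$ be Gauss–Hermite quadrature with $\ell+1$ nodes. Its weights are positive and sum to $1$, it is exact through degree $2\ell+1$, and $|u_m|\le2\sqrt\ell$. Define

$$G_F(z)=\sum_m\omega_mH(u_m)\,e^{zu_m-z^2/2}.$$

The identity $\mathrm{He}_i(u)=\mathrm E(u+\sqrt{-1}X)^i$ gives $|\mathrm{He}_i(u_m)|\le(3\sqrt\ell)^i$ for $i\le\ell$. Hence $|H(u_m)-1|\le1/2$. So $G_F$ is a Gaussian sum, bounded by $2e^{2\ell}$ on $\mathbb R$.

By exactness of the quadrature, $G_F-F$ vanishes to order $\ell+1$ at $0$. It is at most $e^{7\sqrt\ell}$ in modulus on $|z|=3$. Schwarz's lemma bounds it by $3^{-\ell}e^{7\sqrt\ell}\le e^{-\ell}$ on $|z|\le1$.

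(b) Put $\lambda=10\ell$, $\delta=\lambda^{-3/2}$ and

$$\Psi(v)=e^{-\lambda(e^v-1)^2}-e^{-\lambda(e^v+1)^2}=2e^{-\lambda(e^{2v}+1)}\sinh(2\lambda e^v).$$

This function is positive on $\mathbb R$, and $c_\lambda:=\int\Psi\ge c/\sqrt\lambda$. Let $\rho=|e^v|$. For $|\operatorname{Im}v|\le1/(4\sqrt\lambda)$, the inequality $|\sinh z|\le|z|e^{|z|}$ gives

$$|\Psi(v)|\le4\lambda\rho\,e^{-\lambda(\rho-1)^2+\rho^2/8}\le6\lambda\rho\,e^{-\lambda(\rho-1)^2/2}. \tag{8}$$

Shifting the contour gives $|\hat\Psi(\xi)|\le16\sqrt\lambda\,e^{-\pi|\xi|/(2\sqrt\lambda)}$. By Poisson summation,

$$\frac\delta{c_\lambda}\sum_{i\in\mathbb Z}\Psi(\log x+i\delta)=1+O(\lambda e^{-\lambda})\qquad(x>0). \tag{9}$$

Put $b_i=\exp(i\delta)$ for integers $i$, and define

$$S(x)=\frac\delta{c_\lambda}\sum_{1/2\le b_i\le4n}e^{-\lambda(b_ix-1)^2}.$$

This has at most $\ell^3$ terms, and $\delta/c_\lambda\le1$. For $x>0$, each term exceeds the corresponding term of (9) by at most $e^{-\lambda}$, so $S\le2$.

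For $1/(2n)\le x\le1$, the omitted terms of (9) have $\rho\notin[1/2,2]$. By (8), they total at most $\lambda^Ce^{-\lambda/8}$. Hence $|S-1|\le e^{-\ell}$ there. For $x\le0$, each term is at most $e^{-\lambda-\lambda x^2/4}$, which gives the last claim. ∎

### B.6. Proof for Theorem 3.7

In this proof, constants may depend on $f_*$, $\Lambda$ and $\delta$. Put $\alpha=T_*^{-1}Y$. With probability at least $1-\delta$,

$$|\alpha^TY-N|\le C\sqrt N,\qquad \|\alpha\|_2^2\le\operatorname{tr}T_*^{-1}+C\sqrt N,\qquad |\alpha^TH\alpha|\le C\sqrt N\,\|H\|_F \tag{10}$$

for all symmetric Toeplitz matrices $H$. The first two bounds follow from Chebyshev's inequality. For the third, let $H_1,\dots,H_N$ be an orthonormal basis of these matrices. Since $T_*^{-1}\preceq I$, we have $\mathrm E\sum_i(\alpha^TH_i\alpha)^2\le\|T_*^{-1}\|_F^2+2N\le3N$. So this sum is at most $CN$ with high probability, and Cauchy–Schwarz applies.

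Put $\rho=\min\{1,N/M\}$. Suppose, for a small constant $\varepsilon$, that a stationary point satisfies

$$\|\Sigma-T_*\|_F\le\varepsilon\rho\sqrt N. \tag{11}$$

*Stationarity bounds the sampling variance.* Differentiating (1) under a common rescaling of the weights and the noise gives $Y^T\mathrm E_s[\hat\Sigma^{-1}]Y=N$.

Write $\hat\Sigma=\Sigma+\sum_iX_i$, with one independent centred term for each spectral point. For a point of component $q$, put $v_i=w_q/m_q$, so that $\|X_i\|_2\le Nv_i$. Let $c_i=1/(\Lambda+Nv_i)$ and $D=\sum_ic_iX_i$. By independence,

$$\mathrm E_s\big[(I-D)\hat\Sigma(I-D)\big]=\Sigma-2\sum_ic_i\mathrm E_sX_i^2+\sum_ic_i^2\,\mathrm E_s\big[X_i\Sigma X_i+X_i^3\big]\preceq\Sigma-\sum_ic_i\mathrm E_sX_i^2 .$$

Substitute $v=(I-D)\alpha$ into $Y^T\hat\Sigma^{-1}Y\ge2v^TY-v^T\hat\Sigma v$ and average. By (10) and (11),

$$V:=\sum_ic_i\,\mathrm E_s\|X_i\alpha\|_2^2\le N-\alpha^TY+\alpha^T(\Sigma-T_*)\alpha\le C\sqrt N+C\varepsilon\rho N. \tag{12}$$

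*The fitted signal is not negligible.* Szegő's theorem states that the empirical eigenvalue distribution of $T_*$ converges to the law of $f_*(s)$ for uniform $s$. Since $f_*$ is nonconstant, we can choose $u>\min f_*$ with $u\int1/f_*<1$.

A positive fraction of the eigenvalues of $T_*$ lie below $(u+\min f_*)/2$. Because $\Sigma\succeq\sigma_\epsilon^2I$, (11) forces $\sigma_\epsilon^2\le u$ when $\varepsilon$ is small. Put $K=\Sigma-\sigma_\epsilon^2I$. By (10), for a constant $c_1>0$ depending only on $f_*$,

$$\alpha^TK\alpha\ge2c_1N .$$

*The sampling variance is large.* Fix a small $\gamma\le1/(8\Lambda)$, and assume $Q\le\gamma^2N$. Call $q$ *heavy* if $w_q/m_q\ge\gamma/M$ and $w_q\ge1/(\gamma N)$. The other components have total weight at most $2\gamma$.

Let $\nu'$ be the part of the spectral measure of $K$ that comes from those other components or from frequencies with $|2s|_{\mathbb T}<1/N$. Testing $K\preceq\Lambda I$ on the constant and alternating vectors shows that these frequencies have mass at most $C\Lambda/N$. Since $\|T_{\nu'}\|_F^2\le\Lambda N\nu'(\mathbb T)$, (10) gives $\alpha^TT_{\nu'}\alpha\le c_1N/2$ for small $\gamma$ and large $N$.

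The two possibly nonzero eigenvalues of $R(s)$ are $\frac12\big(N\pm|\sum_te^{4\pi ist}|\big)$. Hence $R(s)^2\succeq\frac N4R(s)$ when $|2s|_{\mathbb T}\ge1/N$.

For a heavy $q$, the matrix $K_q=\mathrm E_sR(s_{q,1})$ satisfies $w_qK_q\preceq\Lambda I$, so $K_q^2\preceq\frac N8K_q$. Its points also satisfy $Nc_iv_i\ge\gamma\rho/(\Lambda+1)$. Therefore

$$V\ge\frac{\gamma\rho}{\Lambda+1}\sum_{q\text{ heavy}}\frac{w_q}N\,\alpha^T\big(\mathrm E_sR(s_{q,1})^2-K_q^2\big)\alpha\ge\frac{\gamma\rho}{\Lambda+1}\Big(\frac{\alpha^TK\alpha}8-\frac{\alpha^TT_{\nu'}\alpha}4\Big)\ge c_2\rho N,$$

where $c_2>0$ does not depend on $\varepsilon$.

This contradicts (12) when $\varepsilon$ is small and $M\le cN^{3/2}$ for a small $c$. Hence (11) fails. Finally, $\Sigma\preceq\Lambda I$ and $I\preceq T_*\preceq CI$ imply that the KL divergence is at least $c\|\Sigma-T_*\|_F^2$. ∎

## C. Limitations

- The results require Gaussian data at equally spaced one-dimensional inputs, with crude known bounds on the noise floor and the total variance. Irregular and multidimensional inputs are not covered.
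- The hidden power of $\log(N\kappa)$ is large and has not been optimized. Algorithm 1 establishes tractability, and we report no experiments.
- The output may have polylogarithmically more than $Q$ components, and its guards overestimate the spectrum on a few cells. The guarantees concern likelihood and prediction. They do not assert recovery of individual parameters.
- Theorem 3.7 concerns stationary points of the expected SVSS objective with bounded covariance, as the observation window grows. It does not cover fixed-domain designs or early stopping.
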